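# Thresholds and retrieval depth in layered neural networks with low activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask through how many layers a threshold can carry a stored pattern in a layered Hebbian network of finite width $N$. We assume that the pattern activity $a$ tends to zero with $Na\ge|\ln a|^4$, that the loading is of order $1/(a|\ln a|)$, that the temperature is $O(1/|\ln a|)$, and that the input is the uncorrupted pattern. For depths up to exponential in $Na$ we prove sharp capacities for self-control, for exactly clamped activity and for the best externally chosen threshold. At zero temperature the three capacities agree at bounded depth. The logarithms of the depths reached differ, however, and their ratios tend to $1:\frac14:\frac19$ near capacity. An explicit temperature-dependent self-control threshold has the largest capacity among all layer-wide thresholds that do not use later layers. Feedback delayed by a single layer gives no more capacity than a constant threshold.

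## 1. Introduction

Hebbian networks with low activity $a$ have a capacity of about $1/(2a|\ln a|)$ [1], and their retrieval depends on a suitable control of the neural activity [2, 3]. Dominguez and Bollé [4] proposed a self-control threshold that follows the cross-talk noise. Bollé and Massolo [5] introduced it in the layered architecture [6] and compared it numerically with a constant threshold that optimises the mutual information. For sequential patterns, Kitano and Aoyagi [7] found that different control methods give nearly the same capacity. Bollé and Heylen [8] later added a temperature correction to self-control, obtained by a numerical procedure.

These comparisons rest on recursion relations in which the width $N$ goes to infinity first, so that a retrieved pattern lives forever. A finite network eventually loses it. We ask how deep the network can be made, and which threshold carries the pattern furthest.

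The answer is governed by rare layers on which the pattern has an unusual number of active sites. The idea that unequal pattern sizes affect sequence recall is not new. Teramae and Fukai [9] studied sequences with highly variable sizes. Medina and Leibold [10], in the closest work known to us, showed with a mean-field model for clipped synapses that size variability limits the length of replay. The benefit of feedback inhibition is studied in [11], and corrections of order $1/(aN)$ are pointed out in [12]. Rigorous work on sparse memories, such as [13] and references therein, treats the stability of a pattern under one update. We know of no earlier sharp depth law for the model of [5], nor of a bound on the depth valid for all non-anticipating thresholds.

We obtain both, for an uncorrupted input in the low-activity limit (3) below. Let the depth be $e^{\ell Na}$ with $0\le\ell<1$, and let $x_-\le1\le x_+$ solve $x\ln x-x+1=\ell$. At zero temperature the capacities, in units of $1/(2a|\ln a|)$, are

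$$x_-\ \ \text{(self-control)},\qquad x_-^2\ \ \text{(activity clamped at }a),\qquad x_-^2/x_+\ \ \text{(best constant threshold)}.$$

The first is optimal among thresholds that do not use later layers. We also find the capacities at temperatures of order $1/|\ln a|$, and a self-control threshold that remains optimal there. In this regime, that answers the question in [5] about temperature-dependent self-control.

Section 2 defines the model and the limit. Section 3 derives a window in which every successful threshold must lie. Section 4 introduces the thresholds to be compared. Section 5 proves the main theorem and discusses it at zero and non-zero temperature. Section 6 contains concluding remarks.

## 2. The model

There are $L$ layers of $N$ neurons $\sigma_i(t)\in\{0,1\}$. The patterns $\xi_i^\mu(t)\in\{0,1\}$, $\mu=1,\dots,p$, are independent in all indices and have mean $a$. With $\tilde a=a(1-a)$, the couplings and overlaps are

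$$J_{ij}(t)=\frac1{N\tilde a}\sum_\mu(\xi_i^\mu(t+1)-a)(\xi_j^\mu(t)-a),\qquad M^\mu(t)=\frac1{N\tilde a}\sum_j(\xi_j^\mu(t)-a)(\sigma_j(t)-a).$$

We put $\alpha=(p-1)/N$ and $M=M^1$. The input is $\sigma(1)=\xi^1(1)$.

Let $\zeta_i(t)$ be independent variables with $P(\zeta>s)=1/(1+e^s)$. The potential of neuron $i$ on layer $t+1$ is

$$V_i=\sum_jJ_{ij}(t)(\sigma_j(t)-a)+\tfrac T2\zeta_i(t+1)=(\xi_i^1(t+1)-a)M(t)+Z_i,\tag{1}$$

where

$$Z_i=w_i+\tfrac T2\zeta_i(t+1),\qquad w_i=\sum_{\mu>1}(\xi_i^\mu(t+1)-a)M^\mu(t).\tag{2}$$

The neuron fires if $V_i>\theta(t)$ and is silent if $V_i<\theta(t)$. It is silent at equality unless the rule specifies otherwise. For a threshold fixed before the update, this is the stochastic dynamics of [5] at temperature $T$.

Let $\mathcal F_t$ be generated by the patterns and thermal noise on layers $1,\dots,t$. A threshold rule is *causal* if $\theta(t)$ and the breaking of ties are $\mathcal F_{t+1}$-measurable. Such a rule may inspect all the potentials and may know which neurons ought to fire. Only later layers are hidden from it. All rules below are causal. Hence, given $\mathcal F_t$, the $Z_i$ are i.i.d. and independent of $\xi^1(t+1)$.

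Write $\Lambda=\ln(1/a)$ and $K=Na$. Throughout we consider a sequence of networks with $L\ge3$ and

$$a\to0,\quad K\ge\Lambda^4,\quad 2\alpha a\Lambda\to\rho\in(0,\infty),\quad \tfrac12T\Lambda\to\tau\in[0,\infty),\quad \frac{\ln L}K\to\ell\in[0,1).\tag{3}$$

The activity may decrease arbitrarily slowly with $N$. Let

$$H(x)=x\ln x-x+1,$$

and let $0<x_-\le1\le x_+<e$ be the solutions of $H(x)=\ell$. We abbreviate "with probability tending to one" to w.h.p.

- A rule *retrieves* if, for every $\epsilon>0$, w.h.p. $M(t)\ge x_--\epsilon$ for all $t\le L$.
- A rule *loses* the pattern if, for every $\delta>0$, w.h.p. $M(t)\le\delta$ for some $t\le L$.

The level $x_-$ appears because even an exact copy of the pattern has overlap close to $x_-$ on its sparsest layer.

On a given layer, let $A^\mu$ and $S$ be the supports of $\xi^\mu$ and $\sigma$, and put $A=A^1$. Define

$$x=|A|/K,\qquad u=|S|/K,\qquad n=|A\cap S|/K,\qquad Q=\frac1N\sum_j(\sigma_j-a)^2.$$

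The neural activity is $q=au$, and $Q=(1-2a)q+a^2$. The definitions give

$$(1-a)M^\mu=\frac{|A^\mu\cap S|}K-a\Big(u+\frac{|A^\mu|}K-1\Big),\qquad |M^\mu|\le\frac{1+|A^\mu|/K}{1-a}.\tag{4}$$

If $x\le3$, then $|M|\le5$ and $M\le n+o(1)$. If also $u\le\Lambda^4$, then $M=n+o(1)$. Finally, $\alpha Q=(\rho+o(1))u/(2\Lambda)$ uniformly for $u\ge1/\Lambda$.

## 3. Dynamics at arbitrary depth and temperature

An event is *negligible* if its probability is at most $e^{-\omega K}$ with $\omega\to\infty$, uniformly in the layer. Since $\ln p=o(K)$, a union of $pL$ such events has probability $o(1)$. We use two standard facts.

**(B)** Let $X$ be binomial with mean $m$. Then $P(X\ge k)\le(em/k)^k$ and $P(X\le m/2)\le e^{-m/8}$. Thus $X\ge\epsilon K$ is negligible if $m=o(K)$, and $X\le m/2$ is negligible if $m/K\to\infty$.

**(C)** Consider a sum of independent centred variables bounded by $m$, with total variance $s^2$. By the Berry–Esseen theorem, it falls in any given interval of length $r$ with probability $O((r+m)/s)$. The bound persists when an independent variable is added.

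### 3.1. The cross-talk noise

The state of a layer depends on the patterns of that layer, so we control the noise for all states at once. Split $w=w_0+w_1$, where $w_0$ contains the terms of (2) with $|M^\mu|\le\Lambda^{-3}$. For a given state, let $\Delta^2=\tilde a\sum_{\mu>1}(M^\mu)^2$ be the variance of $w$, and $\Delta_0^2$ that of $w_0$.

**Lemma 1.** *Outside a negligible event, the patterns of a layer have the following properties, and the layer is then called regular.*

*(a) $|A^\mu|\le\Lambda K$ for all $\mu$. Hence $|M^\mu|\le2\Lambda$ for every state.*

*(b) Every state with $u\ge1$ has $\Delta^2\ge\alpha Q/2$.*

*(c) Every state with $1/\Lambda\le u\le\Lambda^4$ has $(1-a^{1/8})\alpha Q\le\Delta_0^2\le\Delta^2\le(1+a^{1/8})\alpha Q$.*

*Proof.* Part (a) follows from (B) and (4). For a fixed state put

$$\Sigma_\mu=\sum_j(\xi_j^\mu-a)(\sigma_j-a),\qquad Y_\mu=\Sigma_\mu^2/(NQ).$$

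Then $\Delta^2/(\alpha Q)$ is the average of the $\alpha N$ i.i.d. variables $Y_\mu/\tilde a$. Expansion of moments and Hoeffding's inequality give

$$EY=\tilde a,\qquad EY^2\le3\tilde a^2+\frac{\tilde a}{NQ},\qquad P(Y\ge s)\le2e^{-2s}.$$

For (b), use $Ee^{-\lambda Y}\le\exp(-\lambda EY+\lambda^2EY^2/2)$ for $\lambda\ge0$, and $NQ\ge K/2$. The state violates (b) with probability at most

$$\exp\Big(-\frac{\alpha N\tilde a^2}{8EY^2}\Big)\le\exp\Big(-\frac{\alpha N}{24+32/(aK)}\Big).$$

Both $\alpha$ and $\alpha aK$ diverge, so the sum over all $2^N$ states is negligible.

For (c), let $W$ be either $Y_\mu$ or $Y_\mu\mathbf 1\{|M^\mu|\le\Lambda^{-3}\}$. The variance $v$ of $\Sigma_\mu$ is at most $2a\Lambda^4K$. Put $s=N\tilde a\Lambda^{-3}$, so that $s\ge\Lambda/2$ and eventually $ev/s\le\sqrt a$. Bennett's inequality gives

$$P(|M^\mu|>\Lambda^{-3})\le2(ev/s)^s\le2e^{-\Lambda^2/4}.$$

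By Cauchy–Schwarz, $EW=\tilde a+o(a^2)$ for both choices of $W$, and

$$E[W^2e^{W/2}]\le(EY)^{1/2}(E[Y^3e^Y])^{1/2}\le C\sqrt a.$$

Hence $\ln Ee^{\lambda(W-EW)}\le C\sqrt a\,\lambda^2$ for $|\lambda|\le1/2$. The average of the $W_\mu$ therefore deviates from its mean by more than $a^{9/8}/3$ with probability at most $2\exp(-c\alpha Na^{7/4})$. This exponent is of order $Ka^{-1/4}/\Lambda$, while there are at most $e^{\Lambda^5K}$ states with $u\le\Lambda^4$. ∎

The level that the total noise exceeds on about $K$ sites will be $\psi(\rho u)$, where for $v>0$

$$\psi(v)=\max_{0\le s\le1}\big[s\sqrt v+(1-s^2)\tau\big]=\begin{cases}\sqrt v,&v\ge4\tau^2,\\ \tau+v/(4\tau),&v<4\tau^2.\end{cases}\tag{5}$$

This function is continuous and increasing, $\psi(v)\ge\sqrt v$, and $\psi(v)/v$ is decreasing.

**Lemma 2.** *Fix $u_0>0$ and $0<\eta<1$. Uniformly over states of regular layers with $u_0\le u\le\Lambda^4$,*

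$$\operatorname{Var}Z=O(u/\Lambda),\qquad P\big(Z>(1-\eta)\psi(\rho u)\big)\ge a^{1-\eta+o(1)}.$$

*Proof.* The variance bound follows from Lemma 1(c) and $T=O(1/\Lambda)$.

For the tail we use Kolmogorov's lower exponential bound [14, Theorem 5.2.2]. It states that a sum of independent centred variables bounded by $m$, with variance $\Delta_0^2$, exceeds $z\Delta_0$ with probability at least $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $zm/\Delta_0\to0$.

Let $s$ be the maximiser in (5) for $v=\rho u$. It is bounded away from zero. Consider the independent events

$$w_0>(1-\eta)s\sqrt{\rho u}+\Delta_0,\qquad w_1\ge-\Delta_0,\qquad \tfrac T2\zeta\ge(1-\eta)(1-s^2)\tau.$$

Since $\sqrt{\rho u}=(1+o(1))\sqrt{2\Lambda}\,\Delta_0$, the first has probability at least $a^{(1-\eta)^2s^2+o(1)}$. The second has probability $1-o(1)$ by Lemma 1(c) and Chebyshev's inequality. The third has probability at least $a^{(1-\eta)(1-s^2)+o(1)}$. Together they imply the required event. ∎

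### 3.2. The threshold window

Fix $\delta>0$. A layer is *flooded* if $u>\Lambda^4$. It *fails* if it is flooded or has $M\le\delta$.

**Lemma 3.** *For every causal rule and fixed $0<\epsilon\le1$, the following hold w.h.p.*

*(a) All layers are regular and have $x_--\epsilon\le x(t)\le\min(x_++\epsilon,3)$.*

*(b) Whenever neither layer $t$ nor layer $t+1$ fails,*

$$\psi(\rho u(t))-\epsilon\le\theta(t)\le n(t)+\epsilon.\tag{6}$$

*(c) If some layer $t\le L-1$ fails, then $M(t')\le\delta$ for some $t'\le L$.*

*Proof.* (a) Use Lemma 1 and the Chernoff bound $e^{-KH(y)}$, which applies to $P(x\le y)$ for $y<1$ and to $P(x\ge y)$ for $y>1$.

(b) Condition on $\mathcal F_t$, with layer $t$ regular, not failing, and $x(t)\le3$. Then $\delta/2\le u\le\Lambda^4$ and $0<M\le4$. Put $\Psi=\psi(\rho u)$ and $\eta=\epsilon/20$. By Lemma 2, Chebyshev's inequality and (B), outside a negligible event:

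- more than $\Lambda^4K$ sites have $Z_i>(1-\eta)\Psi$;
- at most $\delta K/2$ sites of $A(t+1)$ have $Z_i\ge\eta\Psi$.

Neither statement involves $\theta(t)$. By (1), any $\theta(t)\le(1-2\eta)\Psi$ floods the next layer, and any $\theta(t)\ge M+\eta\Psi$ gives $M(t+1)\le\delta$. If that layer does not fail, then

$$(1-2\eta)\Psi<\theta(t)<M+\eta\Psi.$$

This forces $\Psi\le5$, and (6) follows.

(c) The index $t$ of the first flooded layer is a stopping time. Condition on $\mathcal F_t$, with $t<L$, layer $t$ regular and $x(t)\le3$. Lemma 1 gives $\Delta^2\ge c\Lambda^3$ and $|M^\mu|\le2\Lambda$. By (C), every interval of length $5$ has probability $o(1)$ under the law of $Z$.

W.h.p. $x(t+1)=1+o(1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of the $Z_i$ inside and outside $A(t+1)$ are w.h.p. uniformly within $o(1)$ of that of $Z$. The signals in these two groups differ by $|M(t)|\le5$. Their firing fractions therefore differ by $o(1)$, simultaneously for all thresholds. Thus $n(t+1)=q(t+1)+o(1)$, and (4) gives $M(t+1)=o(1)$. ∎

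## 4. Thresholds

### 4.1. Self-control

The low-activity form of the self-control threshold of [4, 5] is

$$\theta_{sc}(t)=\sqrt{2\Lambda\,\alpha Q(t)}.$$

We compare it with a temperature-dependent version. With $\Lambda'=\Lambda+\ln\Lambda$, define

$$\theta_T(t)=\min_{0<b\le2/T}\Big[\frac{\Lambda'}b+\frac{b\,\alpha Q(t)}2\Big]=\begin{cases}\sqrt{2\Lambda'\alpha Q(t)},&2\alpha Q(t)\ge T^2\Lambda',\\[2pt] \tfrac12T\Lambda'+\alpha Q(t)/T,&\text{otherwise}.\end{cases}\tag{7}$$

Both use only $a$, $\alpha$, $T$ and the current activity. Neither needs the overlap or the depth. For $u$ in compact subsets of $(0,\infty)$,

$$\theta_{sc}=\sqrt{\rho u}+o(1),\qquad\theta_T=\psi(\rho u)+o(1).$$

Up to sign, (7) is Derrida's random energy model free energy [15] for $e^{\Lambda'}$ levels of variance $\alpha Q$ at temperature $T/2$. To leading order, the original threshold is its frozen branch.

**Lemma 4.** *Fix $0<u_0<u_1$ and $c>0$. There is $m_0>0$ such that the following holds uniformly over states of regular layers with $u_0\le u\le u_1$ and $\max_{\mu>1}|M^\mu|\le m_0$. We have $P(Z\ge\theta_T)=o(a)$. If $\rho u\ge4\tau^2+c$, we also have $P(Z\ge\theta_{sc})=o(a)$.*

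*Proof.* Put $C=3/\sqrt{\rho u_0}$ and $m_0=1/(16C)$. A centred variable with $|X|\le m$ satisfies $\ln Ee^{bX}\le\frac12b^2e^{bm}EX^2$ for $b\ge0$. For $0\le b\le C\Lambda$ we have $b^2\alpha Q=O(\Lambda)$, so Lemma 1(c) gives

$$\ln Ee^{bw}\le\frac{b^2}2\Big[e^{C/\Lambda^2}\Delta_0^2+a^{-1/16}(\Delta^2-\Delta_0^2)\Big]\le\frac{b^2\alpha Q}2+o(1).\tag{8}$$

Let $g(s)=P(T\zeta/2\ge-s)$, so that $P(Z\ge\theta)=Eg(w-\theta)$. For $0<b\le2/T$ we have $g(s)\le e^{bs}$ for all real $s$. The minimiser in (7) is at most $C\Lambda$. Using it in (8) gives $P(Z\ge\theta_T)\le(1+o(1))a/\Lambda$.

For $\theta_{sc}$ take $b=\sqrt{2\Lambda/(\alpha Q)}$. The assumption $\rho u\ge4\tau^2+c$ keeps $bT/2$ below a constant smaller than one. Hence $g(s)\le e^{bs-c'\Lambda|s|}$ for some $c'>0$. Let $\tilde E$ denote expectation under the law tilted by $e^{bw}$. By (8),

$$P(Z\ge\theta_{sc})\le(1+o(1))\,a\,\tilde E\,e^{-c'\Lambda|w-\theta_{sc}|}.$$

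The tilt preserves independence, and it changes the odds of each Bernoulli variable in $w_0$ by a factor $1+o(1)$. So $w_0$ still has variance of order $1/\Lambda$. By (C), the tilted probability of $|w-\theta_{sc}|\le\Lambda^{-3/4}$ is $O(\Lambda^{-1/4})$. The last expectation therefore tends to zero. ∎

To iterate this estimate we must prevent other patterns from condensing. Call a layer *unmixed* if $|S\cap A^\mu|\le\epsilon K$ for all $\mu>1$.

**Lemma 5.** *Fix $u_0,u_1,c$ as above and $0<\epsilon\le m_0/2$. For every causal rule, w.h.p. the input is unmixed and the following hold for every unmixed layer $t<L$ with $u_0\le u(t)\le u_1$ and $M(t)\ge0$.*

*(a) If $\theta(t)\ge3\epsilon$, layer $t+1$ is unmixed.*

*(b) At most $\epsilon K$ sites of $A(t+1)$ have $V_i\le n(t)-\epsilon$.*

*(c) At most $\epsilon K$ sites outside $A(t+1)$ have $V_i\ge\theta_T(t)$. The same holds with $\theta_{sc}(t)$ if $\rho u(t)\ge4\tau^2+c$.*

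*Proof.* Condition on $\mathcal F_t$, with layer $t$ as stated, regular, and $x(t)\le3$. By (4), $|M^\mu(t)|\le2\epsilon$ for $\mu>1$.

Suppose $\theta(t)\ge3\epsilon$ and $i\in S(t+1)\cap A^\mu(t+1)$. Then either $i\in A(t+1)$, or $Z_i$ with its $\mu$-th term removed is at least $\epsilon$. The number of sites of $A^\mu(t+1)$ with one of these properties is binomial with mean at most $K(a+O(1/\Lambda))$. Now (B) and a union over $\mu$ and $t$ give (a). The same count shows that the input is unmixed.

The counts in (b) and (c) are also binomial with mean $o(K)$. For (b) this follows from $V_i=n(t)+o(1)+Z_i$ and Chebyshev's inequality. For (c) it follows from $V_i\le Z_i$ and Lemma 4. ∎

### 4.2. Clamped activity and external thresholds

Self-control was designed to keep $q$ close to $a$. The *clamped* rule imposes this literally: it fires the $\lceil K\rceil$ neurons with the largest potentials.

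A rule is *delayed* if $\theta(t)$ is $\mathcal F_{t-1}$-measurable, with ties silent and $\mathcal F_0$ trivial. Such a rule sees everything that precedes the layer whose output it is thresholding. Every preassigned sequence of thresholds is delayed. In particular, so is the information-optimal threshold $\theta_{opt}$ of [5].

## 5. Results

For $y>0$ define

$$\phi(y)=\begin{cases}y^2,&y\ge2\tau,\\4\tau(y-\tau),&\tau\le y<2\tau,\\0,&y<\tau.\end{cases}$$

For $v>0$, the differences $\psi(v)-y$ and $v-\phi(y)$ have the same sign.

**Theorem.** *Assume (3) and $\sigma(1)=\xi^1(1)$.*

*(i) The threshold $\theta_T$ retrieves if $\rho<\phi(x_-)/x_-$. Every causal rule loses the pattern if $\rho>\phi(x_-)/x_-$.*

*(ii) The clamped rule retrieves if $\rho<\phi(x_-)$ and loses the pattern if $\rho>\phi(x_-)$.*

*(iii) If $\rho<\phi(x_-)/x_+$, every constant threshold in the non-empty interval $(\psi(\rho x_+),x_-)$ retrieves. If $\rho>\phi(x_-)/x_+$, every delayed rule loses the pattern.*

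*(iv) The threshold $\theta_{sc}$ retrieves if $4\tau^2/x_-<\rho<x_-$. It loses the pattern if $\rho<4\tau^2/x_-$ or $\rho>x_-$.*

*In the retrieval statements of (i), (iii) and (iv), the largest number of wrong neurons on any layer, divided by $K$, tends to zero in probability.*

*Proof of retrieval.* Work on the events of Lemmas 3 and 5, with $\delta=u_0=x_-/2$, $u_1=3$ and $\epsilon$ small.

In cases (i), (iii) and (iv) we have $\theta(t)=f(u(t))+o(1)$, where $f(u)$ is $\psi(\rho u)$, a constant, or $\sqrt{\rho u}$, respectively. The hypotheses give $0<f(x)<x$ on $[x_-,x_+]$. On this interval we also have $f(x)>\psi(\rho x)$ in case (iii), and $\rho x\ge4\tau^2+2c$ for some $c>0$ in case (iv).

We show by induction that each layer is unmixed and has $x-n\le\epsilon$ and $u-n\le\epsilon$. This holds for the input. If it holds on layer $t$, then by continuity

$$3\epsilon\le\theta(t)\le n(t)-\epsilon.$$

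Moreover $\theta(t)\ge\theta_T(t)$ in cases (i) and (iii), and $\rho u(t)\ge4\tau^2+c$ in case (iv). The three parts of Lemma 5 now give the three assertions on layer $t+1$. So every layer has at most $2\epsilon K$ wrong neurons and $M\ge x_--3\epsilon$.

In case (ii) we have $\psi(\rho)<x_-$, and w.h.p. $u=1+o(1)$ on all layers. Suppose that layer $t$ is unmixed and $n(t)\ge x_--2\epsilon$, as holds for the input. Then $\theta_T(t)\le n(t)-\epsilon$.

- If $\theta(t)\le\theta_T(t)$, Lemma 5(b) gives $n(t+1)\ge x(t+1)-\epsilon$.
- Otherwise, Lemma 5(c) gives $n(t+1)\ge1-\epsilon$.

In both cases $n(t+1)\ge x_--2\epsilon$. Neither layer fails, so (6) gives $\theta(t)\ge3\epsilon$ and layer $t+1$ is unmixed. This closes the induction.

*Proof of loss.* Fix $0<\delta<x_-$, and let $G$ be the event that no layer $t\le L-1$ fails. By Lemma 3(c) it suffices to show that $P(G)\to0$. In each case we take $\epsilon$ small and discard the exceptional events of the lemmas. On $G$, every $t\le L-2$ then satisfies (6) and

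$$\delta/2\le n(t)\le\min(x(t),u(t)).$$

Write $x(t)\simeq y$ for the event $|A(t)|=\lfloor yK\rfloor$. It is independent of $\mathcal F_{t-1}$, and by Stirling's formula its probability is $e^{-K(H(y)+o(1))}$ for fixed $y>0$. We use the following observation.

**(R)** Suppose that $0\le\ell'<\ell$ and that events $E_t\in\mathcal F_{t+1}$ satisfy $P(E_t\mid\mathcal F_{t-1})\ge e^{-\ell'K}$. Then w.h.p. some $E_t$ with $2\le t\le L-3$ occurs. Indeed, the probability that none occurs for even $t$ is at most $(1-e^{-\ell'K})^{\lfloor(L-3)/2\rfloor}\to0$.

In particular, w.h.p. some $t\le L-2$ has $x(t)\le x_-+\epsilon$. For $\ell=0$ this holds with $t=1$.

*Case (i).* On such a layer, (6) gives $\psi(\rho n)\le n+2\epsilon$ with $n\in[\delta/2,x_-+\epsilon]$. By hypothesis $\psi(\rho x_-)>x_-$. Since $\psi(v)/v$ decreases, $\psi(\rho y)>y$ on all of $[\delta/2,x_-]$. This is a contradiction for small $\epsilon$.

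*Case (ii).* On the same layer, (6) gives $\psi(\rho)\le x_-+3\epsilon+o(1)$. This contradicts $\psi(\rho)>x_-$.

*Case (iii).* For $\ell=0$ the claim follows from (i). For $\ell>0$, choose $x_-<y_-<1<y_+<x_+$ with

$$d=\psi(\rho y_+)-y_->0.$$

Given $\mathcal F_{t-1}$ and $A(t)$, the neurons of layer $t$ fire independently. Let $\gamma_1$ and $\gamma_0$ be their firing probabilities inside and outside $A(t)$. These and $\theta(t)$ are $\mathcal F_{t-1}$-measurable. Set $y=y_-$ if $\theta(t)\ge\gamma_1(y_-+d/2)$, and $y=y_+$ otherwise. By Chebyshev's inequality and $H(y_\pm)<\ell$, (R) applies to

$$E_t=\{x(t)\simeq y,\ |n(t)-\gamma_1y|\le K^{-1/4}\}.$$

On $E_t\cap G$ we have $\gamma_1\ge\delta/7$. If $y=y_-$, then $\theta(t)\ge n(t)+\delta d/14-o(1)$. If $y=y_+$, then

$$\psi(\rho u(t))\ge\psi(\rho n(t))\ge\gamma_1\psi(\rho y_+)-o(1)\ge\theta(t)+\delta d/14-o(1).$$

Either alternative contradicts (6) when $\epsilon<\delta d/14$.

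*Case (iv).* Since $\phi(y)\le y^2$, the range $\rho>x_-$ is covered by (i). Suppose instead that $u_c=4\tau^2/\rho>x_-$. On $G$, (6) confines $u(t)$ to $[\delta/2,\,1+25/\rho]$, where $\theta(t)=\sqrt{\rho u(t)}+o(1)$. For $v<4\tau^2$ we have $\psi(v)-\sqrt v=(2\tau-\sqrt v)^2/(4\tau)$. So for any fixed $\kappa>0$ and small enough $\epsilon$, (6) implies

$$u(t)>u_c-\kappa\qquad\text{for all }t\le L-2.\tag{9}$$

If $\ell=0$, then $u_c>1$ and the input already contradicts (9) for small $\kappa$.

For $\ell>0$, choose $y\in(x_-,\min(1,u_c))$ and $y'\in(0,1)$ with $H(y)+H(y')<\ell$. Put

$$\kappa=\min\{\delta(1-y')/8,\ (u_c-y)/2\}.$$

Let $B_t$ be the event that layer $t$ fails or $|u(t)-u_c|\ge\kappa$. We claim that

$$P(B_t\mid\mathcal F_{t-1})\ge e^{-K(H(y')+o(1))}.\tag{10}$$

Since $\theta_{sc}(t-1)$ is $\mathcal F_{t-1}$-measurable, we can define $\gamma_1,\gamma_0$ as before. Given also $x(t)=x$, the means of $n(t)$ and $u(t)$ are $\gamma_1x$ and $\bar u(x)=\gamma_1x+\gamma_0(1/a-x)$. Each variance is at most the mean divided by $K$. There are three possibilities.

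- If $\gamma_1\le\delta/2$, the layer fails w.h.p. given $x(t)\simeq1$.
- If $\bar u(1)\ge u_c+2$, then $B_t$ holds w.h.p. given $x(t)\simeq1$.
- Otherwise $\gamma_0=O(a)$ and $\bar u(1)-\bar u(y')\ge4\kappa-o(1)$. One of these two means is then at distance at least $2\kappa-o(1)$ from $u_c$, and $B_t$ holds w.h.p. given the corresponding size.

This proves (10). By (R), w.h.p. there is $t\le L-3$ for which $B_t$ holds and $x(t+1)\simeq y$.

On $G$, (6) gives thresholds of at least $3\epsilon$, so Lemma 5(a) shows inductively that layer $t$ is unmixed. By $B_t$ and (9), $u(t)\ge u_c+\kappa$. Lemma 5(c) with $c=\rho\kappa$ then gives $u(t+1)\le y+\epsilon\le u_c-\kappa$. This contradicts (9). ∎

*Remark.* The proofs of Lemma 4 and of (iv) are unchanged for an $\mathcal F_t$-measurable threshold between $\theta_{sc}-o(1/\Lambda)$ and $\theta_{sc}+o(1)$, uniformly on regular layers with $u$ in compact subsets of $(0,\infty)$. By Lemma 1(c), this includes the form $\sqrt{2\Lambda}\,\Delta$ with the exact noise variance used in [5]. It also includes the additional term $\frac12\Lambda T^2$ of [8], which is $O(1/\Lambda)$ here.

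### 5.1. Zero temperature

For $\tau=0$ we have $\phi(y)=y^2$, and the original self-control threshold has the optimal capacity at every depth in (3). When $\ell=0$ all three methods give $\rho=1$, the value of [1]. They separate for every $\ell>0$. At $\ell=0.05$, for example, the capacities are about $0.70$, $0.49$ and $0.37$.

Inverting the capacities gives the depth reached at a given loading.

**Corollary.** *Assume the first four conditions of (3), with $\tau=0$ and $0<\delta<\rho<1$. In an infinitely deep network started from $\xi^1(1)$, let $L^*$ be the first layer with $M\le\delta$. Then, in probability,*

$$\frac{\ln L^*}{Na}\to\begin{cases}H(\rho)&\text{for self-control},\\H(\sqrt\rho)&\text{for clamped activity},\\H(\theta_*)&\text{for the constant threshold }\theta_*,\end{cases}$$

*where $\theta_*\in(\sqrt\rho,1)$ is the unique solution of $H(\theta_*)=H(\theta_*^2/\rho)$. No causal rule exceeds the first exponent, and no delayed rule exceeds the third.*

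*Proof.* The capacities $x_-$, $x_-^2$ and $x_-^2/x_+$ decrease continuously and strictly in $\ell$. They equal $\rho$ at the three stated exponents. For $\ell<H(\theta_*)$ we have $\theta_*\in(\sqrt{\rho x_+},x_-)$. Apply the theorem with $\ell$ on either side of each exponent. ∎

As $\rho\uparrow1$, the expansion $H(1+s)\sim s^2/2$ gives $1-\theta_*\sim(1-\rho)/3$. The three exponents are then asymptotic to

$$\frac{(1-\rho)^2}2,\qquad\frac{(1-\rho)^2}8,\qquad\frac{(1-\rho)^2}{18}.$$

Near capacity, self-control thus reaches roughly the ninth power of the depth available to the best constant threshold.

The window (6) explains the ordering. On a correctly retrieved layer of relative size $x$, it reads $\sqrt{\rho x}<\theta<x$. Self-control follows the lower edge and works until the window closes at $x=\rho$. Clamping fills a sparse layer with wrong neurons, which keeps the noise high and closes the window at $x=\sqrt\rho$. A constant threshold has to fit the windows of the sparsest and the densest layer at once.

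### 5.2. Non-zero temperature

The optimal capacity in (i) is

$$\rho_c=\begin{cases}x_-,&\tau\le x_-/2,\\4\tau(1-\tau/x_-),&x_-/2\le\tau\le x_-,\\0,&\tau\ge x_-.\end{cases}$$

To leading order, thermal noise costs no capacity up to $T=x_-/|\ln a|$. It rules out retrieval at loadings of order $1/(a|\ln a|)$ from twice that temperature on. For bounded depth one sets $x_-=1$.

By (iv), the temperature-independent threshold also has a *lower* critical loading, $4\tau^2/x_-$. Below it the cross-talk is too weak to lift the threshold above the thermal noise. This is in line with the poor performance at small loading observed in [5]. For $\tau>x_-/2$ that threshold loses the pattern at every $\rho>0$, with or without the correction of [8]. The threshold (7) retrieves on the whole interval $0<\rho<\rho_c$.

## 6. Concluding remarks

In the limit (3), depth separates threshold rules that have the same capacity in a shallow network. Self-control gains because it lets the activity follow the actual size of the pattern on each layer. Enforcing $q=a$ gives up part of this gain, and a delay of one layer gives up all of it.

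The results are asymptotic and do not cover loadings exactly on the boundaries. Convergence in $a$ appears to be slow: for $10^{-4}<a<10^{-3}$, the coefficient of $1/(a|\ln a|)$ found numerically in [5] is $0.25$, against the limit $1/2$. We have not determined the depth exponent at fixed $a$, or for patterns constrained to have equal sizes.
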